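# Finding Perfect State Transfer within Small Unweighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A path with engineered edge weights carries a quantum state perfectly over any distance $D$ (Christandl et al., 2004). When all couplings must be equal, the known constructions need exponentially many vertices, while the known lower bound is only $\Omega(D^3)$ edges. We close this gap. The smallest simple graphs with perfect state transfer over distance $D$ have $\Theta(D^2)$ vertices and $\Theta(D^3)$ edges, and one family attains both bounds. We also construct regular graphs of polynomial size, so exponential size is unnecessary in the Laplacian model as well. The main tool comes from the pruning of binary neural networks: large integers are assembled from a short, shared list of powers of two.

## 1 Introduction

Bose (2003) proposed using a network of permanently coupled spins as a quantum wire. In the standard model, the network is a graph with adjacency matrix $A$, and a single excitation evolves by $e^{-i\tau A}$. If an excitation placed at one vertex is later found at another with probability one, the graph has *perfect state transfer* (PST).

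Christandl et al. (2004) showed that a suitably weighted path has PST between its ends, whatever its length. Without weights the phenomenon is much rarer. Only finitely many connected graphs of a given maximum degree admit it (Godsil, 2012). Long distances can be reached by Cartesian powers of the three-vertex path, but distance $D$ then costs $3^{D/2}$ vertices. This leads to the following question, studied by Coutinho (2019) and Kay (2018):

> *How large must an unweighted graph be to transfer a state perfectly over distance $D$?*

Coutinho (2019) proved that $\Omega(D^3)$ edges are needed. In the other direction, one can look for small graphs that have a good weighted graph as an equitable quotient (Bachman et al., 2012). Kay (2018) reduced the sizes of the known examples, but their growth remained exponential. To our knowledge, no subexponential construction was known.

A similar question about the need for weights arises for neural networks. Sreenivasan et al. (2021) showed that a pruned network with weights $\pm1$ can reproduce any integer-weighted network with polylogarithmic overhead. They generate powers of two by repeated doubling, share these powers among all the neurons of a layer, and select each weight by its binary expansion. Only one global scale factor remains. For a quantum walk, such a factor merely changes the transfer time.

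Their gadgets cannot be substituted directly, because a graph is undirected: a matrix that sends the right signal forward must also send the right signal back. We therefore place the powers of two in the *amplitudes* of the travelling state. Doubling and binary expansion give short integer relations among these amplitudes, and the relations let us meet the forward and backward constraints together.

**Our Contributions:** We determine the minimum size up to constant factors.

**Theorem (informal).** *PST over distance $D$ is possible in a simple graph with $O(D^2)$ vertices, $O(D^3)$ edges and maximum degree $O(D)$, and none of these bounds can be improved. Polynomial size is also possible for regular graphs.*

| Reference | Vertices | Edges | Graphs |
|---|---|---|---|
| Christandl et al. (2004) | $D+1$ | $D$ | weighted |
| Christandl et al. (2004) | $3^{D/2}$ | exponential | simple |
| Kay (2018) | exponential | exponential | simple |
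| Coutinho (2019), lower bound | $\Omega(D^{3/2})$, implied | $\Omega(D^3)$ | simple |
| **Theorem 1, Proposition 1** | $\Theta(D^2)$ | $\Theta(D^3)$ | simple |
| **Theorem 2** | $D^{O(1)}$ | $D^{O(1)}$ | simple, regular |

*Table 1: The cost of perfect state transfer over distance $D$.*

One may ask whether unequal amplitudes are needed. Proposition 2 shows that realizing the same weighted path with equal amplitudes in each layer forces exponential size.

## 2 Preliminaries and Problem Setup

Graphs are finite and simple. We write $e_v$ for a standard basis vector, $\mathbf 1_U$ for the indicator of a set, $\|\cdot\|$ for the Euclidean or operator norm, and $[n]=\{1,\dots,n\}$. A graph has PST between distinct vertices $a,b$ if $e^{-i\tau A}e_a$ is a multiple of $e_b$ for some $\tau>0$. The Laplacian model replaces $A$ by the Laplacian. For regular graphs the two notions coincide.

Our target is the weighted path with
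$$c_k=k(D+1-k),\qquad w_k=\sqrt{c_k}.$$
Let $K_D$ be the symmetric matrix indexed by $0,\dots,D$ with entries $w_k$ at $(k-1,k)$ and $(k,k-1)$, and zeros elsewhere. Note that $w_0=w_{D+1}=0$.

**Fact 1** (Christandl et al., 2004). *The eigenvalues of $K_D$ are $-D,-D+2,\dots,D$, and $e^{-i\pi K_D/2}e_0=(-i)^De_D$.*

Suppose the vertices of a graph are divided into layers $L_0=\{a\},L_1,\dots,L_D=\{b\}$, with edges only between consecutive layers. We say that the graph *carries $K_D$ at scale $t>0$* if there are unit vectors $\phi_k$ supported on $L_k$, with $\phi_0=e_a$ and $\phi_D=e_b$, such that
$$A\phi_k=t\,(w_k\phi_{k-1}+w_{k+1}\phi_{k+1}).\tag{1}$$
Then $a$ and $b$ are at distance exactly $D$, and Fact 1 gives PST at time $\pi/(2t)$.

## 3 Perfect State Transfer by Binary Expansion

### 3.1 Main Result

**Theorem 1.** *Let $t=2^{21}$. For every $D\ge3$, some simple graph with $O(D)$ vertices in each layer carries $K_D$ at scale $t$. It is bipartite, has PST over distance $D$, and has $O(D^2)$ vertices, $O(D^3)$ edges and maximum degree $O(D)$.*

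The following converse is proved in Appendix A.1. The order of its edge bound is due to Coutinho (2019).

**Proposition 1.** *A simple graph with PST over distance $D$ has at least $D^2/(2\pi)$ vertices, at least $D^3/(4\pi^2)$ edges, and maximum degree at least $D/(2\pi)$. If it is regular, it has $\Omega(D^3/\log^2D)$ vertices.*

**Remark 1.** The transfer in Theorem 1 is exact, and its time does not depend on $D$. The constants are large and have not been optimized.

### 3.2 Proof of Theorem 1

Each $\phi_k$ will be a normalized integer vector. In Section 3.2.1 we choose the squared norms of these vectors so that they have $O(D)$ bits. In Section 3.2.2 we build vectors with prescribed norms and connect them by integer matrices. In Section 3.2.3 we check that these matrices have bounded positive entries, replace the entries by simple edges, and attach the two ends.

#### 3.2.1 Linearly many bits are enough

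For $1\le k\le D-1$, put $h_k=\sqrt{k(D-k)}$. Let $\rho_k$ be the square-free part of $c_2\cdots c_k$, that is, the product of the primes that occur in it to an odd power. In particular $\rho_1=1$.

**Lemma 1.** *We have $\rho_{D-1}=1$ and $D\rho_k\le e^{6h_k}$. For $2\le k\le D-1$, we have $h_{k-1}h_k\le c_k\le2h_{k-1}h_k$, and there are positive integers $\alpha_k,\beta_k$ with*
$$\alpha_k\beta_k=c_k,\qquad \alpha_k\rho_k=\beta_k\rho_{k-1}.$$

*Proof.* Since $c_1=D$ and $c_1\cdots c_k=(k!)^2\binom Dk$, the number $\rho_k$ is the square-free part of $D\binom Dk$. Hence $\rho_{D-1}=1$ and $D\rho_k\le D^2\binom Dk\le\binom Dk^3$. Using $\ln(1+x)\le\sqrt x$,
$$\ln\binom Dk\le k\ln\frac Dk+(D-k)\ln\frac D{D-k}\le2h_k.$$
Next, $c_k/h_{k-1}^2=k/(k-1)$ and $c_k/h_k^2=(D+1-k)/(D-k)$ both lie in $[1,2]$.

Finally, write $\rho_{k-1}c_k=\rho_k\alpha_k^2$. Since $\rho_{k-1}$ is square-free, the $p$-adic valuations satisfy $2v_p(\alpha_k)\le1+v_p(c_k)$ for every prime $p$. So $\alpha_k$ divides $c_k$, and we take $\beta_k=c_k/\alpha_k$. ∎

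#### 3.2.2 Bounded integer weights are enough

A *relation* of a vector $u$ is an integer vector orthogonal to it. We call a positive integer vector $u$ a *register of load at most $\kappa$* if its entries have greatest common divisor $1$ and the real space $u^\perp$ is spanned by relations $\lambda^1,\lambda^2,\dots$ such that
$$\sum_j|\lambda^j_i|\le\kappa\quad\text{for every coordinate } i.$$

The next lemma adapts the shared doubling gadget of Sreenivasan et al. (2021). We add a common offset to the powers of two, so that all entries have comparable size.

**Lemma 2.** *Let $M=2^r$ and let $R$ be a positive integer. Suppose that $r=0$ or $R\ge(4r+17)M^2$. Then there is a register $u$ of load at most $18$ with $\|u\|^2=R$, whose entries lie in $[M/4,2M]$ and include $M$. If $r=0$, it is the all-ones vector.*

*Proof.* For $r=0$, use differences of consecutive coordinates as relations.

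For $r\ge1$, begin with the entries
$$z_j=M+2^j,\qquad 0\le j\le r.$$
Add an entry $y_0\in\{M,M+1\}$ so that $R-y_0^2-\sum_jz_j^2$ is even. Write this number as $\mu M^2+2\eta$ with integers $\mu,\eta$ and $0\le2\eta<M^2$. The entries so far contribute at most $4(r+2)M^2$, so $\mu\ge9$.

By Lagrange's theorem, $\eta=a_1^2+\dots+a_4^2$, and $|a_i|<M/\sqrt2$. Add the eight entries $M\pm a_i$, named $y_1,\dots,y_8$. They contribute $8M^2+2\eta$. Finally, add entries $m_1,\dots,m_{\mu-8}$ equal to $M$. The squared norm is now $R$, all entries lie in $[M/4,2M]$, and the coprime numbers $M$ and $M+1$ both occur.

We use three kinds of relations.

1. *Copies:* $m_i-m_{i+1}=0$.
2. *Doubling:* $z_1-2z_0+m_1=0$, then $z_{j+2}-3z_{j+1}+2z_j=0$ for $0\le j\le r-2$, and $z_r-2m_1=0$.
3. *Binary expansion:* since $z_{j+1}-z_j=2^j$ and $|y_i-M|<2^r$, there are bits $\varepsilon_{ij}$ with
$$y_i=m_1\pm\sum_{j<r}\varepsilon_{ij}(z_{j+1}-z_j).$$

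Consider a real solution of these equations with $m_1=0$. Doubling gives $z_j=2^jz_0$ and $z_r=0$, so every coordinate vanishes. Hence the solution space is the line through $u$, and the relations span $u^\perp$.

The first two kinds contribute at most $9$ to the load of any coordinate. Each of the nine relations of the third kind contributes at most $1$. ∎

**Remark 2.** The concatenation of two such vectors with the same $M$ is a register of load at most $19$. Keep both sets of relations, and add one that equates an entry $M$ of the first vector with an entry $M$ of the second.

We now connect two registers in both directions at once.

**Lemma 3.** *Let $u,v$ be registers of load at most $20$, and let $\alpha,\beta$ be positive integers with $\alpha\|v\|^2=\beta\|u\|^2$. There is an integer matrix $B$ such that*
$$Bu=\alpha v,\qquad B^{T}v=\beta u,\qquad \left|B_{ij}-\sqrt{\alpha\beta}\,\frac{v_i}{\|v\|}\frac{u_j}{\|u\|}\right|\le200 .$$

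*Proof.* The real matrix $B^*=\sqrt{\alpha\beta}\,vu^T/(\|v\|\|u\|)$ satisfies both equations. Choose integer vectors $x,y$ with $x^Tu=y^Tv=1$. The integer matrix
$$B^0=\alpha\,vx^T+\beta\,yu^T-\alpha\|v\|^2\,yx^T$$
also satisfies both equations, although its entries may be huge.

The rows of $B^*-B^0$ lie in $u^\perp$ and its columns lie in $v^\perp$. Let $\lambda^q$ and $\mu^p$ be the spanning relations of $u$ and $v$. Then
$$B^*-B^0=\sum_{p,q}\xi_{pq}\,\mu^p(\lambda^q)^T$$
for some real $\xi_{pq}$. As in the rounding method of Babai (1986), replace each $\xi_{pq}$ by a nearest integer, and add the resulting sum to $B^0$. This gives an integer solution $B$ with
$$|B_{ij}-B^*_{ij}|\le\tfrac12\Big(\sum_p|\mu^p_i|\Big)\Big(\sum_q|\lambda^q_j|\Big)\le200.\qquad∎$$

#### 3.2.3 Assembling the graph

Equation (1) forces $a$ to have $t^2D$ neighbours, although the weights near the ends have order only $\sqrt D$. We therefore start with about $\sqrt D$ parallel registers and merge them in pairs.

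**Parts.** Let $\mathcal P_0=\{[D]\}$. Obtain $\mathcal P_{j+1}$ by splitting each part of $\mathcal P_j$ into two parts whose sizes differ by at most one. Choose $J$ with $2^J\le\sqrt D<2^{J+1}$. For $1\le k\le D-1$, put
$$j_k=\max\{0,\ J+1-\min(k,D-k)\},\qquad \nu_k=\lfloor D/2^{j_k}\rfloor .$$
Consecutive values of $j_k$ differ by at most one, and the parts of $\mathcal P_{j_k}$ have sizes in $[\nu_k,2\nu_k]$. Moreover,
$$D/2^{j_k}\ge h_k.\tag{2}$$
This is clear if $j_k=0$. Otherwise, with $\kappa=\min(k,D-k)$, the left side is at least $2^{\kappa-1}\sqrt D\ge\sqrt{\kappa D}\ge h_k$. In particular $\nu_k\ge h_k/2$.

**Registers.** Let $r_k$ be the largest $r\ge1$ with $40h_k4^r\le\nu_k\rho_k$, or $0$ if there is none. Put $M_k=2^{r_k}$. Every $I\in\mathcal P_{j_k}$ then satisfies
$$h_k/2\ \le\ |I|\rho_k/M_k^2\ \le\ 320h_k.\tag{3}$$
Lemma 1 gives $r_k\le5h_k$, so $4r_k+17\le40h_k$. We may therefore apply Lemma 2 with $M=M_k$ and $R=|I|\rho_k$.

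Let $u^{(k)}$ be the concatenation of the resulting registers over all $I\in\mathcal P_{j_k}$. By (3), each register has at most $16\cdot320h_k$ entries. By (2), $u^{(k)}$ has at most $5120D$ entries.

For $k\in\{1,D-1\}$, we have $\rho_k=1$ and $\nu_k<2\sqrt D\le3h_k$. Hence $r_k=0$, and $u^{(k)}$ is the all-ones vector of length $D$.

**Links.** Fix $2\le k\le D-1$ and a part $I$ of the coarser of $\mathcal P_{j_{k-1}}$ and $\mathcal P_{j_k}$. Let $u$ and $v$ be the portions of $u^{(k-1)}$ and $u^{(k)}$ belonging to $I$. Each consists of one or two of our registers, and
$$\|u\|^2=|I|\rho_{k-1},\qquad \|v\|^2=|I|\rho_k.$$
By Remark 2, Lemma 3 applies with $\alpha=t\alpha_k$ and $\beta=t\beta_k$. By (3),
$$\frac1{10240\,h_k}\le\frac{v_i^2}{\|v\|^2}\le\frac8{h_k},$$
and the same holds for $u$ with $h_{k-1}$. Since $h_{k-1}h_k\le c_k\le2h_{k-1}h_k$, the entries of $B$ lie in
$$[\,t/10240-200,\ 12t+200\,]\subset[1,t^2].$$
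The direct sum over $I$ is a matrix $B^{(k)}$ with entries in $\{0,\dots,t^2\}$ such that
$$B^{(k)}u^{(k-1)}=t\alpha_ku^{(k)},\qquad (B^{(k)})^Tu^{(k)}=t\beta_ku^{(k-1)}.\tag{4}$$

**Edges.** For $1\le k\le D-1$, let $L_k$ consist of the triples $(k,i,x)$, where $i$ is a coordinate of $u^{(k)}$ and $x\in\mathbb Z/t^2\mathbb Z$. Join $(k,i,x)$ to $(k-1,j,y)$ when $x-y\in\{0,\dots,B^{(k)}_{ij}-1\}$. Thus each entry becomes a regular bipartite graph of that degree. Join $a$ to all of $L_1$ and $b$ to all of $L_{D-1}$.

Let $\phi_k$ be the unit vector proportional to $(k,i,x)\mapsto u^{(k)}_i$. By (4), the edges between $L_{k-1}$ and $L_k$ send each of $\phi_{k-1},\phi_k$ to a multiple of the other. The multiple is $t\sqrt{\alpha_k\beta_k}=tw_k$. The vectors $\phi_1$ and $\phi_{D-1}$ are constant on $t^2D$ vertices, so the two end links act in the same way, with multiple $t\sqrt D=tw_1=tw_D$.

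This proves (1). Each layer has at most $5120\,t^2D$ vertices, and Theorem 1 follows. ∎

### 3.3 Regular graphs and the Laplacian model

**Theorem 2.** *For every $D\ge2$, there is a regular simple graph with $D^{O(1)}$ vertices that has PST over distance at least $D$, in both the adjacency and the Laplacian model.*

We split the initial state into an average over a large set and a remainder. The next lemma moves the average, and a signed copy of the graph from Theorem 1 moves the remainder.

Let $n$ be the least integer of the form $8r^2$ with $n\ge D$, and put $N=128n$. Call a rational matrix *small* if its dimensions, its entries and some common denominator are bounded by a fixed power of $n$.

**Lemma 4.** *There is a small symmetric matrix $T$, indexed by $Y=Y_0\sqcup\dots\sqcup Y_n$ with $|Y_k|=N$, such that:*

1. *for $x\in Y_k$ and $y\in Y_l$, the entry $T_{xy}$ is positive if $|k-l|\le1$ and zero otherwise;*
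2. *all row sums equal an integer $d$, the rows indexed by $Y_0$ coincide, and so do those indexed by $Y_n$;*
3. *$e^{-i\pi T}\mathbf 1_{Y_0}=\mathbf 1_{Y_n}$, and $\sigma=\|T\mathbf 1_{Y_0}\|^2/N$ is an integer.*

The proof is in Appendix A.2.

*Proof of Theorem 2.* Let $q=\lceil2\max T_{xy}\rceil$ and $p_{xy}=T_{xy}/q\le\frac12$. Let $Q$ be a polynomially bounded common denominator of the $p_{xy}$. Write $p^a_y$ and $p^b_y$ for $p_{xy}$ with $x\in Y_0$ and $x\in Y_n$, respectively. Property 3 gives $\|T\mathbf 1_{Y_n}\|=\|T\mathbf 1_{Y_0}\|$, so for both $z\in\{a,b\}$,
$$n':=4(Nqd-\sigma)=4Nq^2\sum_yp^z_y(1-p^z_y).\tag{5}$$
This is a multiple of $4$, and $n'\ge2Nqd\ge n+2$.

**A matrix for the remainder.** Let $\Gamma$ be the graph of Theorem 1 for distance $n'$. Let it have $\omega$ vertices, vectors $\phi_j$ and weights $w_j$. Put $P=2N\omega^2$ and $\Omega=Y\times[Q]\times[P]$. Define vectors on $\Omega$ by
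$$\chi^z(y,i,j)=\begin{cases}1&i\le Qp^z_y\\0&\text{otherwise,}\end{cases}\qquad \gamma^z(y,i,j)=\chi^z(y,i,j)-p^z_y .$$
By (5), $\|\gamma^z\|^2=QPn'/(4Nq^2)$.

For each vertex $v$ in a layer $k$ of $\Gamma$ with $2\le k\le n'-2$, choose $y_v\in Y_{\min(k-1,n-1)}$ and two labels $v_+,v_-\in[P]$ not used by any other vertex. Let $\Phi e_v$ equal $\pm1$ at the points $(y_v,i,v_\pm)$, $i\in[Q]$, and zero elsewhere. Set $\Phi e_v=0$ for the other vertices. The nonzero columns of $\Phi$ have squared norm $2Q$. Together with $\gamma^a$ and $\gamma^b$ they are pairwise orthogonal, and each of these vectors sums to zero over every fixed $y$.

The integer vectors $\eta^a=\Phi A_\Gamma^2\phi_0$ and $\eta^b=\Phi A_\Gamma^2\phi_{n'}$ equal $t^2w_1w_2\Phi\phi_2$ and $t^2w_1w_2\Phi\phi_{n'-2}$. Hence $\|\gamma^z\|\|\eta^z\|=t^2n'Q\omega w_2/q$. Define
$$F=\frac{\Phi A_\Gamma\Phi^T}{2Qt}+\frac q{t^2n'Q\omega}\sum_{z\in\{a,b\}}\left(\gamma^z(\eta^z)^T+\eta^z(\gamma^z)^T\right).$$
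The matrix $F$ is small and symmetric. It annihilates vectors that depend only on $y$, and its entries vanish wherever $p_{yy'}=0$. Let $\psi_1,\dots,\psi_{n'-1}$ be the normalizations of
$$\gamma^a,\ \Phi\phi_2,\ \dots,\ \Phi\phi_{n'-2},\ \gamma^b.$$
By (1), $F$ preserves their span and acts on it as $K_{n'}$ with its two end indices deleted.

**The graph.** Choose a multiple $s$ of $2Q^2P$ such that $sF/2$ is integral. Put
$$g=qs,\qquad\theta=Ng-1,\qquad m=\theta g/(QP).$$
Take a set $U_y$ of $g$ vertices for each $y\in Y$, and a set $W_\xi$ of $m$ vertices for each $\xi\in\Omega$. Let $U_a$ and $U_b$ be the unions of the $U_y$ over $Y_0$ and $Y_n$. Pick $a\in U_a$ and $b\in U_b$.

There are no edges among the $U$-vertices. A vertex of $W_\xi$, where $\xi=(y,i,j)$, receives:

- $p_{xy}g$ neighbours in $U_x$, for $x\notin Y_0\cup Y_n$;
- $\chi^z(\xi)$ edges to $z$, and $p^z_yNg-\chi^z(\xi)$ neighbours in $U_z\setminus\{z\}$, for $z\in\{a,b\}$;
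- $p_{yy'}(\theta-1)g/(QP)+sF_{\xi\xi'}/2$ neighbours in $W_{\xi'}$, for $\xi'=(y',i',j')$.

Each connection between two sets is made biregular. The reverse degrees are integers because $Q$ and $\theta$ both divide $m$. In the last item, the first term grows quadratically in $s$ and the second only linearly. So a polynomially bounded $s$ puts all these degrees in $[0,3m/4]$. Since $m$ is even, the required regular graph inside each $W_\xi$ exists too.

The graph has polynomial size. Edges join only equal or consecutive levels of $Y$, so $a$ and $b$ are at distance at least $n$.

**Transfer of the average.** Every vertex of $U_x$ has $p_{xy}\theta g$ neighbours in $W_y:=\bigcup_{i,j}W_{(y,i,j)}$. For a vertex of $U_z\setminus\{z\}$, this count is $g(p^z_yNg-p^z_y)$, and the other cases are immediate.

Consider functions with value $\alpha_y$ on $U_y$ and $\beta_y$ on $W_y$, where $\alpha$ is constant on $Y_0$ and on $Y_n$. On these, $A$ acts by
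$$(\alpha,\beta)\mapsto s\,\big(\theta T\beta,\ T\alpha+(\theta-1)T\beta\big).$$
In particular, the graph is regular of degree $s\theta d$.

This action is the tensor product of $sT$ with a $2\times2$ matrix whose eigenvalues $\theta$ and $-1$ are both odd. Complex conjugation of property 3 shows that $e^{-i\pi T}$ swaps $\mathbf 1_{Y_0}$ and $\mathbf 1_{Y_n}$, so every odd power does too. Therefore
$$e^{-i\pi A/s}\mathbf 1_{U_a}=\mathbf 1_{U_b}.$$

**Transfer of the remainder.** Put $f^z=e_z-\mathbf 1_{U_z}/(Ng)$. View vectors on $\Omega$ as functions that are constant on each $W_\xi$ and zero on the $U$-vertices. Then $Af^z=\gamma^z$, and
$$\frac{\|Af^z\|^2}{\|f^z\|^2}=\frac{m\,QPn'/(4Nq^2)}{\theta/(Ng)}=\frac{s^2n'}4 .$$

Each $\psi_j$ sums to zero over every fixed $y$. Hence $A\psi_j$ equals $sF\psi_j/2$ on the $W$-vertices and vanishes on $U_x$ for $x\notin Y_0\cup Y_n$. On $U_z$ it has sum zero and is constant away from $z$, so it is a multiple of $f^z$. That multiple is determined by $\langle A\psi_j,f^z\rangle=\langle\psi_j,Af^z\rangle$.

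Thus $A$ acts as $sK_{n'}/2$ on the normalizations of $f^a,\psi_1,\dots,\psi_{n'-1},f^b$. Since $4\mid n'$, Fact 1 gives $e^{-i\pi A/s}f^a=f^b$. Adding the average and the remainder yields $e^{-i\pi A/s}e_a=e_b$. ∎

**Remark 3.** Products with a factor whose eigenvalues are odd were used for PST by Ge et al. (2011). The connections at $a$ and $b$ are modelled on the difference sets of McFarland (1973).

## 4 Conclusion

Requiring equal couplings raises the number of vertices needed for perfect state transfer from $D+1$ to $\Theta(D^2)$. The exponentially large integers that arise from the weighted path can be stored in amplitudes, and a shared binary expansion lets layers of linear size handle them exactly. For regular graphs we have shown that the cost is polynomial and at least nearly cubic. We have not determined its exponent.

## A Appendix

### A.1 Proof of Proposition 1

We may assume that the graph is connected.

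**The transfer time.** This step follows Godsil (2012). Let $\Theta$ be the set of eigenvalues whose eigenspaces are not orthogonal to $e_a$. If PST occurs at time $\tau$, the symmetry of $e^{-i\tau A}$ shows that $e^{-2i\tau A}e_a$ is a multiple of $e_a$. So the differences of elements of $\Theta$ generate a group $\delta\mathbb Z$ with $\delta>0$, and $\tau$ is a multiple of $\pi/\delta$. At even multiples the state is back at $a$. Hence $\tau$ is an odd multiple, and PST occurs at time $\pi/\delta$.

The set $\Theta$ consists of the roots of the minimal polynomial of $A$ relative to $e_a$, so it is closed under Galois conjugation. Thus $\delta$ is an algebraic integer whose conjugates lie in $\{\pm\delta\}$. It follows that $\delta^2\in\mathbb Z$ and $\delta\ge1$. We may therefore take $\tau\le\pi$.

**The speed of the walk.** We use a commutator estimate in the spirit of Lieb and Robinson (1972). For $k<D$, let $L_k$ be the set of vertices at distance $k$ from $a$, and let $L_D$ contain the rest. Let $b_k$ be the norm of the block of $A$ between $L_{k-1}$ and $L_k$. Let $X$ be diagonal, with value $\sum_{j\le k}1/b_j$ on $L_k$.

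The commutator $[A,X]$ has two block diagonals, whose blocks have norm $1$. So $\|[A,X]\|\le2$, and the expectation of $X$ changes at rate at most $2$ during the walk. This gives $\sum_k1/b_k\le2\pi$. By Cauchy–Schwarz,
$$\sum_kb_k\ge\frac{D^2}{2\pi},\qquad\sum_kb_k^2\ge\frac{D^3}{4\pi^2}.$$
Now $b_k^2$ is at most the number of edges in its block. In particular, $b_k\le(|L_{k-1}|+|L_k|)/2$. Also, $b_k$ is at most the maximum degree. The first three bounds follow.

**Regular graphs.** We use the standard Chebyshev bound on distances. Let the degree be $\Delta$ and the number of vertices be $V$. Since $\delta\ge1$, the set $\Theta\setminus\{\Delta\}$ lies in $[-\Delta,\Delta-1]$. Let $p$ be the Chebyshev polynomial of degree $D-1$, rescaled to this interval. Then
$$0=e_b^Tp(A)e_a\ge p(\Delta)/V-1,\qquad p(\Delta)\ge\tfrac12\big(1+\sqrt{2/\Delta}\big)^{D-1}.$$
So $\Delta=\Omega(D^2/\log^2V)$. Taking every third vertex of a shortest path from $a$ to $b$ gives disjoint neighbourhoods, so $V\ge\Delta D/3$. Hence $V=\Omega(D^3/\log^2D)$. ∎

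### A.2 Proof of Lemma 4

Here $c_k$ and $w_k$ refer to $K=K_n$. We build a symmetric operator with the required transfer, make it rational, and then remove its negative entries.

**Step 1: the operator.** Let $S$ be the lower triangular part of $K$, and let $Z=\operatorname{diag}(k-n/2)$. Put $\Lambda=4Nn^2$ and $d=2\Lambda n^2$. On $(n+1)\times(n+1)$ matrices, define the self-adjoint operators
$$\mathcal C X=\tfrac{n(n+2)}2X-2ZXZ-SXS^T-S^TXS,$$
$$\mathcal DX=\tfrac14[K,[K,X]],\qquad\mathcal H=d-\Lambda\mathcal C-\mathcal D.$$

The matrices $S,S^T,Z$ form the spin-$n/2$ representation of $\mathfrak{sl}_2$, and $\mathcal C$ is the Casimir operator of their action by commutators. It is the Laplacian of the fuzzy sphere (Madore, 1992). It commutes with $\mathcal D$, and by the Clebsch–Gordan formula its eigenvalues are the even integers $l(l+1)$, $0\le l\le n$.

The map $X\mapsto[K/2,X]$ has integer eigenvalues, and $j^2\equiv-j\pmod2$ for every integer $j$. Therefore $e^{-i\pi\mathcal H}=e^{i\pi\mathcal D}$ is conjugation by $e^{-i\pi K/2}$. Writing $E_{ij}$ for the matrix units, we obtain
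$$e^{-i\pi\mathcal H}E_{00}=E_{nn},\qquad\mathcal HI=dI.\tag{6}$$
Direct calculation gives
$$\mathcal HE_{00}=\left(d-\Lambda n-\tfrac n2\right)E_{00}+\left(\Lambda n+\tfrac n2\right)E_{11}-\tfrac{w_1w_2}4(E_{20}+E_{02}).$$
Its squared Frobenius norm $\sigma$ is an integer, because the last term contributes $n(n-1)/4$.

Write $X_{k,m}=E_{k+m,k-m}$, and call $k$ the *level*. The span $\mathcal V$ of these matrices is $\mathcal H$-invariant, and $\mathcal H$ changes the level by at most one. We have
$$\mathcal CX_{k,m}=(c_k+c_{k+1}+2m^2)X_{k,m}-w_{k+m}w_{k-m}X_{k-1,m}-w_{k+1+m}w_{k+1-m}X_{k+1,m},\tag{7}$$
$$w_{k+m}w_{k-m}\le\tfrac12(c_{k+m}+c_{k-m})=c_k-m^2.\tag{8}$$

**Step 2: rational entries.** Put $L=n(48Nn)^2$ and $a_k=\lfloor Lw_k\rfloor$. By Lagrange's theorem, multiplication by a suitable quaternion gives an integer $4\times4$ matrix $G_k$ with $G_k^TG_k=G_kG_k^T=(L^2c_k-a_k^2)I$. Define
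$$R_k=\frac1L\begin{pmatrix}a_kI&-G_k^T\\G_k&a_kI\end{pmatrix}.$$
Then $R_k^TR_k=c_kI_8$ and $\|R_k-w_kI_8\|\le3\sqrt{n/L}=1/(16Nn)$.

Let $\widetilde S$ have block $R_k$ in position $(k,k-1)$. Define $\widetilde{\mathcal H}$ on block matrices by the formulas of Step 1, using $\widetilde S$, $Z\otimes I_8$ and $\widetilde S+\widetilde S^T$ in place of $S$, $Z$ and $K$.

Let $O$ be block diagonal and orthogonal, with $O_0=I_8$ and $O_k=R_kO_{k-1}/w_k$. Then $\widetilde S=O(S\otimes I_8)O^T$. So the map $X\mapsto O(X\otimes I_8)O^T$ intertwines $\mathcal H$ and $\widetilde{\mathcal H}$. It sends $E_{kk}$ to $P_k:=E_{kk}\otimes I_8$.

The image of $\mathcal V$ lies in the space $\mathcal U$ spanned by the $P_k$ and the matrix units in the blocks $(k+m,k-m)$ with $m\ne0$. Let $\widehat{\mathcal H}$ be the orthogonal compression of $\widetilde{\mathcal H}$ to $\mathcal U$. It agrees with $\widetilde{\mathcal H}$ on the image of $\mathcal V$, and its matrix in this basis is small.

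**Step 3: positive entries.** There are $64n$ labels $x=(m,i,j)$ with $1\le|m|\le n/2$ and $i,j\in[8]$. Let each $Y_k$ consist of two indices $x_+,x_-$ for each label. Define $\iota:\mathcal U\to\mathbb R^Y$ as follows. It sends $P_k$ to $\mathbf 1_{Y_k}$. It sends the $(i,j)$ unit of block $(k+m,k-m)$ to $\sqrt{8n}\,(e_{x_+}-e_{x_-})$ in $Y_k$.

The number $\sqrt{8n}$ is an integer, and $\iota$ is an isometry for the inner product $\frac N8\operatorname{tr}(X^TX')$.

On $\mathbb R^N$, let $\Pi_0$ project onto the constants, let $\Pi_+$ project onto the vectors that agree on each pair $x_\pm$, and let $\Pi_x$ project onto $e_{x_+}-e_{x_-}$. Put
$$\tau_{k-1,k}=\tau_{k,k-1}=c_k,\qquad\tau_{kk}=2n^2-c_k-c_{k+1}.$$
Let $T_1$ be block tridiagonal, with blocks $\Lambda(\tau_{kl}-1)(\Pi_+-\Pi_0)$. Since $T_1\iota=0$, the small symmetric matrix
$$T'=\iota\widehat{\mathcal H}\iota^*+T_1$$
satisfies $T'\iota=\iota\widehat{\mathcal H}$. It is also block tridiagonal.

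To check positivity, first omit $\mathcal D$ and replace each $R_k$ by $w_kI_8$. By (7) and (8), each block with $|k-l|\le1$ becomes
$$\Lambda\Big(\Pi_0+(\tau_{kl}-1)\Pi_++\sum_x\tau^x_{kl}\Pi_x\Big),\qquad0\le\tau^x_{kl}\le\tau_{kl}-1.$$
Here $\tau^x_{kl}=0$ if the label $x$ is unused at either level. Every entry of this block is at least $\Lambda/N$.

Restoring the $R_k$ changes the operator by at most $\Lambda\cdot4n/(16Nn)=\Lambda/(4N)$ in norm. Restoring $\mathcal D$ changes it by at most $n^2=\Lambda/(4N)$. So all these entries of $T'$ remain positive.

Finally, let $\Pi$ average the coordinates within $Y_0$ and within $Y_n$, and fix all others. Since $\Pi\iota=\iota$, the matrix $T=\Pi T'\Pi$ still satisfies $T\iota=\iota\widehat{\mathcal H}$. It has property 1 and the required identical rows. Its row sums and property 3 follow from (6) and the calculation of $\sigma$. ∎

### A.3 Observation on the power of unequal amplitudes

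**Proposition 2.** *If a simple graph carries $K_D$ at any scale, with each $\phi_k$ constant on $L_k$, then it has at least $e^{(1/2-o(1))D}$ vertices.*

*Proof.* The scale satisfies $t^2=\deg(a)/D\in\mathbb Q$. Choose an even $k$ with $|k-D/2|\le1$. On $L_k$, the integer vector $A^ke_a$ equals $t^kw_1\cdots w_k\phi_k$, so it has a constant integer value $g$ there. Taking squared norms,
$$g^2|L_k|=t^{2k}(k!)^2\binom Dk .$$
Since $t^{2k}$ is a rational square, the square-free part of $\binom Dk$ divides $|L_k|$. Every prime in $(D/2+1,D]$ divides $\binom Dk$ exactly once. By the prime number theorem, the product of these primes is $e^{(1/2+o(1))D}$. ∎
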